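# Deciding Equality of Value Functions in Parametric Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair and Jeroslow determined the complexity of deciding whether two pure integer programs have the same optimal value for all right-hand sides (r.h.s.), when both are given by matrices or both by Gomory functions. We extend and sharpen their theorem. All data are rational.

(1) Equality of two *mixed*-integer programs in matrix form is NP-complete. It is polynomial if just one of them has a bounded number of integer variables. (2) Deciding whether a quantifier-free linear formula with round-ups and maxima describes the value function of a given mixed-integer program, infinite values included, is coNP-complete. (3) If only feasible r.h.s. are compared, equality of a pure integer program with a Gomory function, or with its own linear relaxation, is $\Pi_2^p$-complete. (4) Equality of Chvátal functions is coNP-complete already for one variable and round-ups nested two deep, and is polynomial without nesting. (5) For Gomory functions without nesting, inequality is complete for polynomial time with $O(\log^2L)$ guessed bits, where $L$ is the input length. It is decidable in time $L^{O(\log L)}$, and the order of this exponent is optimal under the Exponential Time Hypothesis.

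**Key Words**

1. Mixed-integer programming
2. Value functions
3. Gomory functions
4. Computational complexity

---

Our subject is the *value function* of a mixed-integer program:

$$(\mathrm{MIP}_b)\qquad z(b)=\inf\{cx+dy \mid Ax+By=b,\ x,y\ge 0,\ x\text{ integer}\}.$$

Here $A,B,c,d$ are rational, $b$ ranges over $\mathbb R^m$, and $z(b)=+\infty$ when the constraints are inconsistent. The program is *pure* if it has no $y$, and *linear* if it has no $x$.

Blair and Jeroslow [3] studied assertions of the form

(1.1) "For every r.h.s. $b$, $z(b)=\bar z(b)$."

Their main theorem concerns pure programs. If both sides are given by matrices, (1.1) is NP-complete [3, Theorem 3.5]. If both are given by Gomory functions, the denial of (1.1) is NP-complete [3, Theorems 4.6 and 5.1]. They also showed that (1.1) is polynomial for two linear programs [3, Theorem 3.3].

We strengthen this in three directions.

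First, Section 3 allows integer and continuous variables together. It also extends the polynomial case to pairs in which one program is arbitrary and the other has a bounded number of integer variables.

Second, Section 4 lets one side be a matrix and the other a formula. The assertion then reads "for every $b$ there is a solution attaining the stated value," so one expects it to lie beyond the first level of the polynomial hierarchy. In fact it is in coNP. Section 5 shows that the second level is reached when infeasible r.h.s. are left out of the comparison.

Third, Sections 6 and 7 find the nesting depth at which the functional form becomes NP-hard. The reduction in [3, Theorem 4.6] uses four levels of round-ups and unboundedly many variables. We need two levels and one variable, and we determine the complexity for one level.

The closest later work is as follows. Hoşten and Sturmfels [13] and Eisenbrand and Shmonin [9] compute the largest gap between an integer program and its relaxation in polynomial time when the dimension is fixed. Section 5 classifies the question of whether this gap is zero when the dimension varies. Comparing a program having an integer matrix with its relaxation at *all integer* $b$ is the test for total dual integrality, which is coNP-complete [7]. Zero testing for expressions with nested maxima is treated in [11] by enumerating linear pieces, in time exponential in the dimension. To our knowledge the classifications (1)–(5) are new. Borrowed techniques are credited where they are used.

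## 2. Background

We follow [12] for complexity theory. The class $\beta_2\mathrm P$ consists of the languages accepted in polynomial time with $O(\log^2L)$ nondeterministic bits on inputs of length $L$; see [6]. The Exponential Time Hypothesis (ETH) [14] implies that 3-satisfiability with $n$ variables cannot be decided in time $2^{o(n)}$.

**Theorem 2.1:** ([18], [15]) For rational data, the following can be done in polynomial time:

(i) solving a system of weak and strict linear inequalities in real unknowns;

(ii) solving linear equations in integers, and finding a basis of a lattice given by generators;

(iii) for each fixed $k$, deciding the consistency of weak linear inequalities in at most $k$ integer unknowns and any number of real unknowns.

**Theorem 2.2:** ([17]; see [18, Sections 16.7 and 17.1]) Consider a rational system $D\xi\le e$ in which some coordinates must be integer. Every solution is the sum of a vector $\rho$ with $D\rho\le0$ and a solution whose integer coordinates have size polynomial in the size of $(D,e)$.

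Consequently, consistency of such systems is in NP, even with strict inequalities. Give the strict inequalities a common slack $\varepsilon\le1$. Subtracting $\rho$ does not decrease $\varepsilon$, so we may guess small integer coordinates and apply Theorem 2.1(i).

A *term* is built from variables and rational constants by addition, multiplication by rationals, round-up $\lceil\cdot\rceil$, and maxima with any number of arguments. Its *depth* is the largest number of round-ups and maxima in a nested chain. A *Gomory function* is given by a term built from linear forms by these operations, using only nonnegative multipliers. It is a *Chvátal function* if no maximum occurs. Gomory functions are subadditive and vanish at $0$. A pure program with $z(0)=0$ agrees with some Gomory function at all feasible r.h.s. [2].

A *formula* $\Psi(v)$, $v\in\mathbb R^r$, is a Boolean combination of atoms $\tau(v)\ge0$, where $\tau$ is a term. We use the standard linearization of formulas. A *pattern* $\sigma$ selects one argument of every maximum and a truth value for every atom. It is *positive* if these truth values make $\Psi$ true, and *negative* otherwise.

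Replace each maximum by its selected argument, and the $j$th round-up $\lceil\tau_j\rceil$ by an integer variable $u_j$. Every term then becomes affine in $(v,u)$. Let $S_\sigma(v,u)$ be the linear system stating that

- $u_j-1<\tau_j\le u_j$ for all $j$;
- each selected argument is at least as large as the other arguments of its maximum;
- each atom has its selected truth value.

Let $S^*_\sigma$ be the same system with strict inequalities made weak. For integer $u$, a nonempty set $\{v\mid S_\sigma(v,u)\}$ is a *piece*, positive or negative according to $\sigma$.

**Lemma 2.3:** The pieces cover $\mathbb R^r$, and a bounded set meets only finitely many of them. $\Psi$ is true on positive pieces and false on negative ones. If $S_\sigma(v',u)$ and $S^*_\sigma(v,u)$ hold, the piece contains $v+s(v'-v)$ for $0<s\le1$. In particular, $S^*_\sigma$ defines the closure of the piece.

*Proof:* By induction on terms, $S_\sigma(v,u)$ forces every replacement to equal the true value of the term it replaces. Conversely, the true values at $v$ supply a pattern and a vector $u$. Terms are bounded on bounded sets, so only finitely many $u$ occur there. The last two assertions follow by taking convex combinations of the inequalities. Q.E.D.

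Thus satisfiability of a formula, over $\mathbb R^r$ or $\mathbb Z^r$, is in NP. This includes inequality of Gomory functions, as in [3, Section 5].

## 3. Two Programs Given by Matrices

For rational matrices $P,Q$ with $r$ rows, put

$$E=E(P,Q)=\{Px+Qy\mid x,y\ge0,\ x\text{ integer}\}.$$

This set contains $0$ and is closed under addition. With $(\mathrm{MIP}_b)$ we associate

$$P=\begin{pmatrix}A\\ c\end{pmatrix},\qquad Q=\begin{pmatrix}B&0\\ d&1\end{pmatrix}.$$

**Lemma 3.1:** Every bounded sequence in $E$ has infinitely many members in a single set $Px+\operatorname{cone}(Q)$, with $x\ge0$ integer. Hence $E$ is closed.

*Proof:* Write $v_n=Px_n+Qy_n$. The vectors $Px_n+Q\lfloor y_n\rfloor$ are bounded and have a common denominator, so one value occurs infinitely often. This proves the first assertion. The second follows because $Px+\operatorname{cone}(Q)$ is a closed subset of $E$. Q.E.D.

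It follows that

$$E=\{(b,t)\mid z(b)\le t\}. \tag{3.1}$$

So (1.1) says that $E=\bar E$, where bars refer to the second program.

In [3, Lemma 3.1], inclusion is tested one column at a time. In the mixed case a continuous column contributes a whole ray, which must be tested against a nonconvex set. This test turns out to be a linear program.

**Lemma 3.2:** Let $q$ be rational. The ray $\{tq\mid t\ge0\}$ lies in $E$ if and only if the following system has a real solution:

$$Px+Qy=0,\qquad Px+Qy'=q,\qquad x,y,y'\ge0. \tag{3.2}$$

*Proof:* Suppose the ray lies in $E$. By Lemma 3.1, one set $Px+\operatorname{cone}(Q)$ contains $q/n$ for infinitely many $n$, and therefore also contains $0$. Multiplying by one such $n$ gives (3.2).

Conversely, take a rational solution of (3.2) and an integer $k\ge1$ with $kx$ integer. The convex subset $P(kx)+\operatorname{cone}(Q)$ of $E$ contains $0$ and $kq$, hence the segment between them. Closure under addition gives the whole ray. Q.E.D.

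**Theorem 3.3:** Equality of the value functions of two mixed-integer programs in matrix form is NP-complete.

*Proof:* We have $E\subseteq\bar E$ exactly when $\bar E$ contains every column of $P$ and the ray of every column of $Q$. The first condition is in NP by Theorem 2.2, and the second is polynomial by Lemma 3.2. The same applies to $\bar E\subseteq E$. Hardness holds already for pure programs [3, Theorem 3.5]. Q.E.D.

Call a column $g$ of $P$ or $Q$ *neutral* if $-g\in\operatorname{cone}(P,Q)$. Let $P_0,Q_0$ consist of the neutral columns, and put

$$U=\{P_0x+Q_0y\mid x\text{ integer},\ y\text{ real}\},$$

with no sign restrictions.

**Lemma 3.4:** In polynomial time one can find a formula defining $U$, and a vector $w$ with $wg=0$ for neutral columns and $wg\ge1$ for all other columns. Moreover,

$$U=E(P_0,Q_0)=\{v\in E\mid wv=0\}=E\cap(-E). \tag{3.3}$$

*Proof:* For each non-neutral $g$, Farkas' lemma gives a form $w_g$ that is nonnegative on all columns and has $w_gg\ge1$. Such a form vanishes on the neutral columns. Let $w$ be the sum of the $w_g$.

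Each neutral column occurs with positive coefficient in a nonnegative rational combination of columns equal to $0$. Applying $w$ shows that this combination uses only neutral columns. By adding and scaling, we obtain one such combination with positive integer coefficients on all neutral columns. Adding a large multiple of it makes any representation of a point of $U$ nonnegative. This gives the first equality in (3.3). The second follows from the choice of $w$. The third holds because $U$ is a group and $w\ge0$ on $E$.

Finally, choose a rational matrix $T$ whose kernel is the span of $Q_0$. Let the columns of $\Gamma$ be a basis of the lattice generated by $TP_0$, and let $\Gamma^+$ be a rational left inverse of $\Gamma$. Then $v\in U$ exactly when $Tv=\Gamma\Gamma^+Tv$ and $\lceil\Gamma^+Tv\rceil=\Gamma^+Tv$. (For the zero lattice the condition is $Tv=0$.) Q.E.D.

**Theorem 3.5:** For each fixed $k$, equality of the value functions of two mixed-integer programs is decidable in polynomial time if one of them has at most $k$ integer variables.

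*Proof:* Let $P$ have at most $k$ columns, and let $w,U$ belong to $E$. We claim that $E=\bar E$ if and only if:

(i) $\bar E\subseteq E$;

(ii) the ray of every column of $Q$ lies in $\bar E$;

(iii) every neutral column of $P$ lies in $\bar U$;

(iv) for every non-neutral column $p$ of $P$, either $p\in U+\operatorname{cone}(\bar Q)$, or $p-\bar p\in E$ for some column $\bar p$ of $\bar P$ with $w\bar p>0$.

The tests for membership in $E$ and in $U+\operatorname{cone}(\bar Q)$ have at most $k$ integer unknowns. So all four conditions are polynomial, by Theorem 2.1 and Lemmas 3.2 and 3.4.

Suppose $E=\bar E$. Then $U=\bar U$ by (3.3), and (i)–(iii) hold. For (iv), represent $p$ as a member of $\bar E$. If an integer column $\bar p$ with $w\bar p>0$ is used, then $p-\bar p\in E$. Otherwise all the integer columns used lie in $U$.

Conversely, assume (i)–(iv). By (ii), (iii) and (3.3), $U\subseteq\bar E$. If some column of $P$ lies outside $\bar E$, choose such a column $p$ with $wp$ least. It is not neutral, and the first alternative of (iv) is impossible. Hence $p=\bar p+v$ with $v\in E$ and $wv<wp$. A representation of $v$ uses only integer columns $p'$ with $wp'<wp$, and these lie in $\bar E$. By (ii), $v\in\bar E$, so $p\in\bar E$, a contradiction. Thus $E\subseteq\bar E$. Q.E.D.

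## 4. Checking a Formula Against a Program is in coNP

We now take a program and a formula $\Psi(b,t)$, and consider the assertion

(4.1) "For all real $b$ and $t$, $\Psi(b,t)$ holds exactly when $z(b)\le t$."

Every program has such a formula, by quantifier elimination [22]; see [1] for an explicit closed form. A typical candidate is "$H(b)\le0$ and $G(b)\le t$," where the Gomory function $H$ tests consistency and the Gomory function $G$ gives the value. We assume nothing about $\Psi$.

The idea is to look at a least counterexample, as in the Hilbert basis test of Cook, Lovász and Schrijver [5]. Here the set being tested is not known to be closed under addition, and descent along continuous columns need not terminate. The next lemma handles both points.

**Lemma 4.1:** Let $E,U,w$ be as in Section 3, and let $M\subseteq\mathbb R^r$. Then $M\ne E$ if and only if at least one of the following holds:

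(a) $0\notin M$;

(b) for some $v\in M$, either $v+p\notin M$ for a column $p$ of $P$, or $v+tq\notin M$ for a column $q$ of $Q$ and some $t\ge0$;

(c) $wv<0$ for some $v\in M$;

(d) $M$ is not closed;

(e) there is $v\in M\setminus U$ such that $v-p\notin M$ for every non-neutral column $p$ of $P$, and $v-tq\notin M$ for every non-neutral column $q$ of $Q$ and every $t>0$.

*Proof:* If $M=E$, then (a)–(d) fail. So does (e), since a representation of a point of $E\setminus U$ must use a non-neutral column.

Now suppose that $M\neq E$ and that (a)–(d) fail. We prove (e). The failure of (a) and (b) gives $E\subseteq M$. Put

$$\mu=\inf\{wv\mid v\in M\setminus E\},$$

which is nonnegative since (c) fails. Choose $v_0\in M\setminus E$ with $wv_0<\mu+1$.

Let $Q_1$ consist of the non-neutral columns of $Q$. The set

$$Y=\{y\ge0\mid v_0-Q_1y\in M\}$$

is nonempty and closed. It is bounded, because $\sum y_j\le wQ_1y\le wv_0$ on $Y$. Take $y\in Y$ maximizing $\sum y_j$, and put $v=v_0-Q_1y$.

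Then $v\in M$. Also $v\notin E$, since otherwise $v_0\in E$. In particular $v\notin U$. By the choice of $y$, $v-tq\notin M$ for all columns $q$ of $Q_1$ and all $t>0$. If $p$ is a non-neutral column of $P$, then $v-p\notin E$ and $w(v-p)\le wv_0-1<\mu$. Hence $v-p\notin M$. Q.E.D.

**Theorem 4.2:** Given a mixed-integer program in matrix form and a formula $\Psi$, deciding (4.1) is coNP-complete.

*Proof:* Hardness holds already for a linear program and a polyhedral function [3, Corollary 4.2].

For membership, let $M$ be the set defined by $\Psi$. By (3.1), we must certify $M\ne E$. For each case of Lemma 4.1 we guess polynomially many patterns and obtain one mixed-integer system of polynomial size. Consistency of that system is in NP.

A condition "$v\in M$" becomes $S_\sigma(v,u)$, with $\sigma$ a guessed positive pattern and $u$ a fresh integer vector. For "$v\notin M$" we use a negative pattern. The condition "$v\notin U$" is treated likewise, by Lemma 3.4. This covers (a), (b) and (c).

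By Lemma 2.3, (d) holds exactly when some $v\notin M$ lies in the closure of a positive piece. This is expressed by "$v\notin M$" together with $S_\sigma(v',u)$ and $S^*_\sigma(v,u)$, for a positive $\sigma$.

In (e), replace the condition on each $q$ by the weaker condition

(4.2) "For some $t>0$, $v-sq\notin M$ whenever $0<s\le t$."

If (b) fails, the two conditions are equivalent, because $M$ is then closed under adding nonnegative multiples of $q$. So the replacement does not change the disjunction of (a)–(e).

Condition (4.2) holds exactly when there are a negative pattern $\sigma$, an integer $u$ and a real $t$ with

$$t>0,\qquad S_\sigma(v-tq,u),\qquad S^*_\sigma(v,u). \tag{4.3}$$

Indeed, (4.3) implies (4.2) by Lemma 2.3. Conversely, under (4.2), infinitely many of the points $v-q/n$ lie in one negative piece, and $v$ lies in its closure.

The system (4.3) is linear in $(v,t,u)$. Taking a separate $\sigma,t,u$ for each $q$, and adjoining the other conditions of (e), gives the required system. Q.E.D.

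## 5. Equality on the Feasible Right-Hand Sides is $\Pi_2^p$-Complete

In this section the program is pure and $z(0)=0$, so every feasible r.h.s. has an optimal solution. Let $z_{LP}$ be the value function of the linear relaxation. For a Gomory function $G$, consider the assertions

(5.1) "$z(b)=G(b)$ whenever $z(b)<\infty$,"

(5.2) "$z(b)=z_{LP}(b)$ whenever $z(b)<\infty$."

The first is the sense in which Gomory functions represent value functions in [2]. The second says that the integer programming gap of [13] is zero.

**Lemma 5.1:** Both (5.1) and (5.2) are in $\Pi_2^p$.

*Proof:* Let $\varphi$ denote $G$ or $z_{LP}$. For (5.1), first check the necessary conditions $G(a^j)\le c_j$, where $a^j$ is the $j$th column of $A$. By subadditivity we may then assume $\varphi\le z$, which is automatic for (5.2).

Call an integer vector $x\ge0$ *loose* if $cx>\varphi(Ax)$. Call it *improvable* if some integer $x'\ge0$ has $Ax'=Ax$ and $cx'<cx$. The assertion to be decided says that every loose vector is improvable. Looseness is testable in polynomial time, and improvability is in NP.

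If $x^0\le x$ and $x^0$ is improvable, so is $x$. It therefore suffices to find, below each loose $x$, a loose $x^0$ of polynomial size.

For (5.2), complementary slackness shows that looseness depends only on the support of $x$; compare the remark after Theorem 1.1 in [13]. We take $x^0$ to be the indicator vector of the support.

For (5.1), take a positive pattern for the formula "$cx>G(Ax)$" that holds at $x$, and adjoin the inequalities $x\ge0$. All unknowns are integer, so after clearing denominators the strict inequalities can be rewritten as weak ones. Theorem 2.2 supplies $x^0$, since the $x$-part of $\rho$ is nonnegative. Q.E.D.

**Theorem 5.2:** For pure programs with $z(0)=0$, each of (5.1) and (5.2) is $\Pi_2^p$-complete. This remains true if $A$ has entries $0,\pm1$, the objective is the negative of one variable, and $G$ is a single maximum of linear forms.

*Proof:* We reduce from the truth of a sentence

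$$\forall X_1\dots X_n\ \exists Y_1\dots Y_k\ \Phi, \tag{5.3}$$

where $n\ge1$ and $\Phi$ is in conjunctive normal form [19]. We may assume that every clause contains two distinct existential literals. To arrange this, take two new existential variables and replace each clause by its four extensions by a literal of each.

There is a row for each $i\le n$, each universal literal $\ell$, each $j\le k$ and each clause $C$. Denote the corresponding unit vectors by $e_i,f_\ell,g_j,h_C$. The columns are

$$
\begin{aligned}
\alpha_\ell&=e_i+f_\ell &&(\ell=X_i,\neg X_i),\\
\beta_\ell&=f_\ell+\textstyle\sum_{C\ni\ell}h_C &&(\ell=X_i,\neg X_i),\\
\gamma_\ell&=g_j+\textstyle\sum_{C\ni\ell}h_C &&(\ell=Y_j,\neg Y_j),\\
\omega&=\textstyle\sum_ie_i-\sum_jg_j-\sum_Ch_C,
\end{aligned}
$$

together with $-h_C$ for every $C$. The cost of $\omega$ is $-1$, and all other costs are $0$.

Let $b_i$ be the coordinate of $b$ along $e_i$, and put $G(b)=\max_{i\le n}(-b_i)$. Every solution has $x_\omega\le b_i$ for all $i\le n$. Hence $z\ge z_{LP}\ge G$ and $z(0)=0$.

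Choose a literal $\ell_i$ of each $X_i$, and weights $\theta_\ell\ge0$ on the existential literals with $\theta_{Y_j}+\theta_{\neg Y_j}=1$. Let $n_C$ be the number of chosen literals in $C$ plus the weight of its existential literals. Then

$$\sum_i\alpha_{\ell_i}=\omega+\sum_i\beta_{\ell_i}+\sum_\ell\theta_\ell\gamma_\ell+\sum_C(n_C-1)(-h_C). \tag{5.4}$$

The coefficients on the right are nonnegative if all $\theta_\ell=1/2$. They can be made nonnegative integers if the assignment $(\ell_i)$ extends to one satisfying $\Phi$.

Take an integer solution for $b$. While $x_\omega<\min_i b_i$, there is for each $i$ a column $\alpha_{\ell_i}$ with coefficient at least $1$. Exchanging the left side of (5.4) for the right side raises $x_\omega$ by one. It also keeps the coefficients of $\omega$ and of the $\alpha_\ell$ integer, so it can be repeated. Using halves, we get $z_{LP}(b)=G(b)$ at every feasible $b$. If (5.3) is true, the exchanges can be made in integers, and $z(b)=G(b)$ as well.

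If (5.3) is false, take an assignment $(\ell_i)$ with no satisfying extension, and put $b=\sum_i\alpha_{\ell_i}$. Then $G(b)=z_{LP}(b)=-1$. An integer solution with $x_\omega=1$ could use no column $\alpha_\ell$. The rows $f_\ell$ would force it to use exactly the columns $\beta_{\ell_i}$ among the $\beta_\ell$, once each. The rows $g_j$ would select one literal of each $Y_j$, and the rows $h_C$ would make every clause true. This is impossible, so $z(b)=0$. Q.E.D.

## 6. Chvátal Functions of Depth One and Two

We turn to two functions $F,G$ given by expressions. Equality may be required on $\mathbb R^m$ or only on $\mathbb Z^m$. The theorems of this section and the next hold for both choices.

The first reduction encodes truth values by divisibility by primes, a device going back to [20].

**Theorem 6.1:** Equality of Chvátal functions is coNP-complete for functions of one variable and depth two, even if all numerators and denominators are written in unary.

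*Proof:* Membership was noted after Lemma 2.3. Take a graph on vertices $1,\dots,n$ with $e$ edges, and an integer $K$ with $1\le K\le e$. It is NP-complete to decide whether some cut has more than $K$ edges [12].

Let $p_i$ be the $i$th prime; its magnitude is polynomial in $n$. Put

$$D_q(b)=\lceil b/q\rceil+\lceil -b/q\rceil.$$

This is $0$ if $b\in q\mathbb Z$, and $1$ otherwise. With sums taken over the edges $ij$, define

$$F_K(b)=\left\lceil\sum_{ij}\Big(\tfrac2K\,D_{p_ip_j}(b)+\big(1-\tfrac1K\big)\big(D_{p_i}(b)+D_{p_j}(b)\big)\Big)\right\rceil .$$

All multipliers are nonnegative, so $F_K$ is a Chvátal function of depth two.

Write $x_i=D_{p_i}(b)$. Then $D_{p_ip_j}(b)=\max\{x_i,x_j\}$, and so $2D_{p_ip_j}(b)-x_i-x_j=|x_i-x_j|$. If $\kappa$ is the size of the cut defined by $x$, it follows that

$$F_K(b)=\lceil\kappa/K\rceil+\sum_{ij}(x_i+x_j).$$

Since $\kappa\le e$, we have $F_K(b)\ne F_e(b)$ exactly when $\kappa>K$. Every $x\in\{0,1\}^n$ arises from an integer $b$, namely the product of the $p_i$ with $x_i=0$. Q.E.D.

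Now let $F,G$ be Gomory functions of depth at most one, and put $\psi(t)=\lceil t\rceil-t$. In polynomial time we can write

$$F(b)-G(b)=h(b)+R(b),\qquad R(b)=\sum_\lambda\alpha_\lambda\,\psi(\lambda b). \tag{6.1}$$

Here $h$ is a signed sum of maxima of linear forms, and the $\alpha_\lambda$ are rationals of either sign. For Chvátal functions, $h$ is linear.

**Lemma 6.2:** On either domain, $F=G$ if and only if $R$ vanishes on that domain and $h$ vanishes on $\mathbb R^m$.

*Proof:* If $F=G$, then $h=-R$ is bounded on $\mathbb Z^m$. Being positively homogeneous, $h$ vanishes on $\mathbb Q^m$, and by continuity on $\mathbb R^m$. The rest is immediate. Q.E.D.

For integer r.h.s. we need a known result, which rests on Dirichlet's theorem that $L(1,\chi)\ne0$. Let $B_1(t)=t-\lfloor t\rfloor-\frac12$ for $t\notin\mathbb Z$, and $B_1(t)=0$ for $t\in\mathbb Z$.

**Theorem 6.3:** (see Celaya [4, Theorem 3.8]) Let $\Lambda$ be a finite abelian group and $\hat\Lambda=\operatorname{Hom}(\Lambda,\mathbb R/\mathbb Z)$. The functions $\phi\mapsto B_1(\phi(\lambda))$, $\lambda\in\Lambda$, span the space of odd functions on $\hat\Lambda$.

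Since $\hat\Lambda\cong\Lambda$, the dimension of that space is the number of pairs $\{\lambda,-\lambda\}$ with $\lambda\neq-\lambda$. The function for $-\lambda$ is the negative of the function for $\lambda$. So one function from each pair gives a basis.

**Lemma 6.4:** (i) Collect the terms of $R$ with equal $\lambda\in\mathbb Q^m$. Then $R=0$ on $\mathbb R^m$ if and only if $\alpha_\lambda=0$ for all $\lambda\ne0$.

(ii) Regard each $\lambda$ as an element of $(\mathbb Q/\mathbb Z)^m$, and collect equal ones. Then $R=0$ on $\mathbb Z^m$ if and only if $\alpha_\lambda=\alpha_{-\lambda}$ for all $\lambda$, and

$$\sum_{\lambda\text{ generates }C}\alpha_\lambda=0\quad\text{for every cyclic subgroup } C\ne\{0\}. \tag{6.2}$$

*Proof:* (i) Sufficiency is clear. Suppose there are $\lambda\ne0$ with $\alpha_\lambda\ne0$, and consider only these. Choose $b$ so that the numbers $\lambda b$ are distinct and nonzero. After multiplying $b$ by a nonzero scalar, we have $\lambda_0b=1$ for one $\lambda_0$, and $\lambda b\in[-1,1)\setminus\{0\}$ for the others. At $s=1$, the function $\psi(s\lambda_0b)$ has a jump on the right, while every other $\psi(s\lambda b)$ is continuous on the right. So $R$ is not identically zero.

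(ii) Let $\delta$ be the indicator function of $\mathbb Z$. Then

$$\psi(t)=\tfrac12(1-\delta(t))-B_1(t).$$

The first summand is even and the second is odd. The even and odd parts of $R$ must vanish separately.

Let $\Lambda$ be the finite group generated by the $\lambda$ occurring in $R$. It lies in $(q^{-1}\mathbb Z/\mathbb Z)^m$ for some $q$, and its characters extend to that group. Hence every member of $\hat\Lambda$ has the form $\lambda\mapsto\lambda b$ with $b\in\mathbb Z^m$. By Theorem 6.3, the odd part vanishes exactly when $\alpha_\lambda=\alpha_{-\lambda}$ for all $\lambda$.

If $\lambda$ generates $C$, then for integer $b$,

$$\delta(\lambda b)=\frac1{|C|}\sum_{\mu\in C}e^{2\pi i\mu b}.$$

This depends only on $C$, so (6.2) makes the even part vanish. If (6.2) fails, take a largest $C$ for which it fails, and a generator $\mu$ of $C$. The character $e^{2\pi i\mu b}$ then has a nonzero coefficient in the even part. Distinct characters are linearly independent, so the even part is not zero. Q.E.D.

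These conditions can be tested in polynomial time. To see whether $\lambda$ and $\mu$ generate the same subgroup, we test whether each is a multiple of the other modulo $\mathbb Z^m$, using Theorem 2.1(ii). With Lemma 6.2 this proves:

**Theorem 6.5:** Equality of Chvátal functions of depth at most one, in any number of variables, is decidable in polynomial time.

## 7. Gomory Functions of Depth One

It remains to decide whether the signed sum of maxima $h$ in (6.1) vanishes. This case lies between [3, Corollary 4.4], where two single maxima are compared in polynomial time, and [3, Theorem 4.1], where maxima of depth two give NP-hardness.

Our algorithm combines branching on a frequent literal, as in Fredman and Khachiyan [10], with passing to the jump of a step function across a hyperplane, as in Varchenko and Gelfand [21].

Fix rational linear forms $\ell_1,\dots,\ell_M$. A *literal* is a condition $\ell_j>0$ or $\ell_j<0$. A *region* is a nonempty set $K$ defined by literals and equations $\ell_j=0$. It is convex, and open in its linear span. A point of $K$ is *generic* if the only $\ell_j$ vanishing there are those that vanish on all of $K$.

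We consider sums

$$f=\sum_{i=1}^N w_i\,[T_i],$$

where $w_i$ is a rational vector, $T_i$ is a conjunction of literals, and $[T_i]$ is its indicator function. The pair $(K,f)$ is *null* if $f=0$ at all generic points of $K$.

**Lemma 7.1:** Given $(K,f)$ with $N\ge1$ summands, one can compute in polynomial time a vector $w^*$ and at most $M$ pairs, each with at most $2N/3$ summands, with the following property: $(K,f)$ is null if and only if $w^*=0$ and all these pairs are null. The new pairs use the same forms $\ell_j$, and their coefficients are among the $\pm w_i$.

*Proof:* We first *clean* $f$ by linear programming. Delete each literal that holds throughout $K$, and each summand containing a literal that fails throughout $K$. The form of any remaining literal takes both signs on $K$. It therefore defines a hyperplane of the span of $K$ that meets $K$. We call this hyperplane a *wall*; the literal selects one of its two open *sides*.

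Identify literals that select the same side, and delete summands containing both sides of a wall. None of this changes $f$ on $K$.

Now repeat the following step, keeping the number $N$ fixed. If a side $H^+$ of a wall $H$ occurs in more than $N/3$ summands, output the region $K\cap H^-$ with those summands removed from $f$. Then replace $K$ by $K\cap H^+$ and clean again.

The old pair is null exactly when the output pair and the new pair are both null. The output pair has at most $2N/3$ summands. Each step removes at least one wall and creates none.

When no step is possible, each wall $H$ occurs in at most $2N/3$ summands. For each $H$ write

$$f=f_0+[H^+]f_++[H^-]f_-,$$

where $H$ does not occur in $f_0,f_+,f_-$, and output $(K\cap H,\ f_+-f_-)$. In all, at most $M$ pairs have been output.

Let $w^*$ be the value of $f$ at one generic point of the final $K$. Such a point is found by imposing, one form at a time, a consistent strict sign on each $\ell_j$ that does not vanish identically on $K$.

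It remains to check the criterion for the final $K$. A generic point $p$ of $K\cap H$ lies on no other wall. Thus $f_0,f_+,f_-$ are constant near $p$ in $K$, and the jump of $f$ across $H$ at $p$ is $f_+(p)-f_-(p)$. If $(K,f)$ is null, all these jumps vanish and $w^*=0$.

Conversely, suppose all the jumps vanish. Take two generic points of $K$. The nongeneric points of the sets $K\cap H$ lie in finitely many subspaces of codimension two in the span of $K$. After a small perturbation of the two points, which does not change their $f$-values, the segment joining them avoids these subspaces. So $f$ has the same value at both points, and this value is $w^*$. Q.E.D.

**Lemma 7.2:** Deciding whether a signed sum of maxima of rational linear forms is nonzero somewhere is in $\beta_2\mathrm P$.

*Proof:* Let $h(b)=\sum_i\epsilon_i\max_j\mu_{ij}b$, where $\epsilon_i=\pm1$ and the forms within each maximum are distinct. Take the differences $\mu_{ij}-\mu_{ik}$, $j\ne k$, as the forms $\ell_1,\dots,\ell_M$. At generic points of $\mathbb R^m$, the gradient of $h$ is

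$$f=\sum_{i,j}\epsilon_i\mu_{ij}\,[\mu_{ij}b>\mu_{ik}b\text{ for all }k\ne j],$$

and $h(b)=f(b)\,b$. By continuity, $h=0$ exactly when $(\mathbb R^m,f)$ is null.

Apply Lemma 7.1 recursively, stopping at empty sums. The resulting tree has depth $O(\log L)$, and each node has at most $M\le L^2$ children. Each region is described by at most $M$ sign conditions, and coefficients do not grow, so each node takes time polynomial in $L$.

The root fails to be null exactly when $w^*\ne0$ at some node. A path to that node is specified by $O(\log^2L)$ bits. Q.E.D.

For the lower bound we simulate a circuit by linear inequalities, as in [8]. A few maxima will force the inputs close to $\pm1$.

**Lemma 7.3:** Given a circuit with $k^2$ inputs and $s\ge1$ NAND gates, one can construct in time $2^{O(k)}s^{O(1)}$ two sums $F,G$ of maxima of linear forms such that $F\ne G$ if and only if the circuit is satisfiable.

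*Proof:* The variables are $t$ and one variable $y_v$ for each node $v$ of the circuit. Put $y_{\neg v}=-y_v$.

For a gate $v$ with inputs $a,a'$, take the clauses $a\vee v$, $a'\vee v$ and $\neg a\vee\neg a'\vee\neg v$. Add the unit clause asserting the output. To a clause with $r$ literals, counted with repetition, associate the form

$$(2-r)t-\sum_{\ell\text{ in the clause}}y_\ell.$$

Let $\Delta$ be the maximum of $0$, these forms, and all forms $\pm y_v-t$. Split the inputs into blocks $I_1,\dots,I_k$ of size $k$. With $\varepsilon=3^{-s}$, put

$$g_0=(k+1)\Delta,\qquad g_i=\sum_{v\in I_i}|y_v|-(k-\varepsilon)t\quad(1\le i\le k).$$

Each $g_i$ with $i\geq1$ is a maximum of $2^k$ linear forms. We claim that the circuit is satisfiable exactly when some point has

$$g_i>g_0\qquad(1\le i\le k). \tag{7.1}$$

Given a satisfying input, take $t=1$ and $y_v=\pm1$ according to the truth value of $v$. Then $g_0=0$, and $g_i=\varepsilon$ for $i\geq1$.

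Conversely, assume (7.1). Since $|y_v|\le t+\Delta$, we have $(k+1)\Delta<k\Delta+\varepsilon t$, that is, $\Delta<\varepsilon t$. So $t>0$, and we scale to $t=1$. Each input $v$ then has

$$|y_v|>(k-\varepsilon)+(k+1)\Delta-(k-1)(1+\Delta)\ge1-\varepsilon.$$

Assign truth values to the inputs by the signs of the $y_v$. Let $\eta_v=\pm1$ be the resulting value of each node. We show by induction that $\eta_vy_v\ge1-3^j\varepsilon$ for the inputs and the first $j$ gates in topological order.

The $j$th gate $v$ has a clause consisting of the true literal of $v$ and $r-1\le2$ false literals of earlier nodes. The form of this clause is at most $\Delta<\varepsilon$. Hence

$$\eta_vy_v\ge(2-r)-\Delta+(r-1)(1-3^{j-1}\varepsilon)\ge1-3^j\varepsilon.$$

At the output this gives $\eta_vy_v\ge0$, while the unit clause gives $y_v\ge1-\Delta>0$. So the output is true, and the claim is proved.

For $S\subseteq\{1,\dots,k\}$, let $g_S=\max\{g_i\mid i\in S\cup\{0\}\}$, written as one maximum of linear forms. Put

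$$F=\sum_{|S|\text{ odd}}g_S,\qquad G=\sum_{|S|\text{ even}}g_S .$$

The two sums have equally many summands, so we may subtract $g_0$ from each $g_S$ without changing $F-G$. Now apply the identity

$$\min_i a_i=\sum_{S\ne\emptyset}(-1)^{|S|+1}\max_{i\in S}a_i$$

to $a_i=\max\{0,g_i-g_0\}$. It gives

$$F-G=\min_{1\le i\le k}\max\{0,g_i-g_0\}.$$

This is nonzero exactly where (7.1) holds. Q.E.D.

**Theorem 7.4:** Inequality of two Gomory functions of depth at most one is $\beta_2\mathrm P$-complete under polynomial-time many-one reductions. It is decidable in time $L^{O(\log L)}$. Under ETH it is not decidable in time $L^{o(\log L)}$. Both hardness statements hold without round-ups.

*Proof:* Membership follows from Lemmas 6.2, 6.4 and 7.2. Trying all guesses gives the deterministic bound.

For a language in $\beta_2\mathrm P$ and an input of length $n$, the verifier yields a circuit of polynomial size with $k^2$ inputs, where $k=O(\log n)$. Lemma 7.3 is then a polynomial-time reduction. By homogeneity and continuity, it works for $\mathbb Z^m$ as well as $\mathbb R^m$.

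For the lower bound under ETH we use blocks of square-root size, as in [16]. Apply Lemma 7.3 to an instance of 3-satisfiability with $n$ variables, taking $k=\lceil\sqrt n\,\rceil$. Then $L=2^{O(\sqrt n)}$, and an algorithm with running time $L^{o(\log L)}$ would decide satisfiability in time $2^{o(n)}$. Q.E.D.

**Corollary 7.5:** Unless every problem in NP can be solved in time $L^{O(\log L)}$, two is the least depth at which inequality of Gomory functions is NP-hard.

*Proof:* Combine Theorems 6.1 and 7.4. Q.E.D.
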